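# Comparing Definitions of Actual Causation: Decidable for Structural Models, Undecidable for Neuron Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Definitions of actual causation are usually compared on examples, and occasionally by a proof tailored to one pair of them. Beckers and Vennekens proposed a general framework to make such comparisons systematic. We show that they can be made automatic. We introduce a class of definitions that contains counterfactual dependence, Hall's 2007 definition, the three Halpern–Pearl definitions and Beckers's 2021 definition, each taken for a single binary cause and effect. For this class we give an algorithm that decides whether a Boolean relation between definitions holds in all finite acyclic structural models, with no bound on the number of variables, and that produces a counterexample if it does not. We also show that one example per definition suffices to separate it from any finite list of rivals that it does not imply. If structural models are replaced by neuron diagrams, then even equivalence to counterfactual dependence becomes undecidable.

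## 1 Introduction

Suppose two definitions of actual causation agree on every example that anyone has tried. Do they agree on all examples, and is there a way of finding out? The counterfactual analysis of Lewis (1973) has many descendants (Halpern and Pearl 2001, 2005; Hall 2004, 2007; Halpern 2015; Beckers 2021), and most of what we know about their differences comes from a small stock of stories. Glymour et al. (2010) object that these stories form a negligible fraction of the possible ones, and that new puzzles arise as variables are added.

Beckers and Vennekens (2014) set out to improve on comparison by examples. They express four definitions in CP-logic as instances of a single scheme, so that their differences become differences between parameters. This shows how the definitions are built, but it gives no method for telling whether one implies another. Such implications have since been established by hand, for instance by Halpern (2015) and Beckers (2021). They can be unexpected: Beckers (2026) proves that two definitions which had been presented as belonging to rival traditions are equivalent. The known algorithmic results concern other problems, namely evaluating a definition in a given model (Eiter and Lukasiewicz 2002) and deciding formulas that name their variables (Halpern 2000). A definition of causation instead quantifies over sets of variables and their settings, in models of every size.

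We treat comparison itself as a decision problem, whose inputs are the definitions. For a class that we call the *local definitions*, we obtain three results.

1. Over structural models, every Boolean relation between local definitions is decidable. This holds for binary variables, for any other bound on the ranges, and for arbitrary finite ranges.
2. Counterexamples can be merged. Consequently, six small examples determine all logical relations between six definitions from the literature.
3. Over neuron diagrams, comparison of local definitions is undecidable.

Beckers and Vennekens recommend leaving neuron diagrams for a more expressive language, partly to ease comparison. Our results show that this step turns an unsolvable problem into a solvable one. To our knowledge, the decision problem has not been studied before.

Some of our tools are borrowed. Separating examples and their merging are familiar from the containment of database queries (Chandra and Merlin 1977; Sagiv and Yannakakis 1980). Our termination argument is the one used for well-structured transition systems (Abdulla et al. 1996; Finkel and Schnoebelen 2001). Encoding computations in finite structures goes back to Trakhtenbrot (1950).

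Section 2 fixes the models. Section 3 presents local definitions, first in general and then through their instances. Section 4 states the results. All proofs are in the Appendices.

## 2 Structural Models and CP-logic

A *model* consists of a finite, linearly ordered set of variables. Each variable $V$ has a finite range with at least two values, a default value $d(V)$, and an equation $f_V$ that depends only on earlier variables. Some variables are marked as *exogenous*, and their equations are constant. We allow interventions on these as well.

A *world* $x$ assigns a value to every variable. The *actual world* $a$ is the unique world with $a(V)=f_V(a)$ for all $V$.

A *context* is a model with two distinguished variables $C$ and $E$, where $C$ comes before $E$. Both have range $\{0,1\}$, default value $0$ and actual value $1$. The question is whether $C$ caused $E$. We call all other variables *ordinary*. For $q\in\{2,3,\dots,\infty\}$, we write $\mathcal K_q$ for the class of contexts in which every range has at most $q$ values.

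For example, Early Preemption has exogenous variables $B=1$ and $C=1$, and equations $H=B\wedge\neg C$ and $E=C\vee H$. In CP-logic it is a story of the theory

$$(B:p)\leftarrow.\qquad (C:p')\leftarrow.\qquad H\leftarrow B\wedge\neg C.\qquad E\leftarrow C.\qquad E\leftarrow H.$$

Every binary equation can be written in this way, with one law per disjunct of its disjunctive normal form. Thus $\mathcal K_2$ corresponds to the stories of the CP-theories that arise from binary structural models.

A *neuron diagram* is a model with ranges $\{0,1\}$ and defaults $0$, in which each non-exogenous variable has a set of stimulators and a set of inhibitors. The variable *fires*, i.e., takes value $1$, iff some stimulator fires and no inhibitor does.

## 3 Defining Actual Causation Using Patterns

### 3.1 Actual Causation in General

Beckers and Vennekens sort the laws of a theory into those that are fixed to their actual outcome, those that are removed, and those that are left alone. They then perform one counterfactual test. We keep the idea that each part of a model receives a role that determines how it is treated. However, we quantify over the assignment of roles, we allow several tests, and we let a test range over many worlds.

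**Definition 1 (Pattern).** A *pattern* consists of finite sets of *names*, *tests* and *roles*.

- The names include $\mathsf a$ and $\mathsf d$.
- Each test has a *sign* in $\{0,1\}$. It may *check* $C$, $E$, both, or neither.
- Each role gives each test a nonempty set of *options*. An option is a name, *free*, or *any*.
- Each role has a *condition*. This is a propositional formula over the atoms $\mathit{exo}$, $i=j$, $i\in \mathit{Nat}_t$ and $\mathit{Nat}_t\subseteq J$, where $i,j$ are names, $J$ is a set of names, and $t$ is a test.

An *annotation* of a context gives each ordinary variable $V$ a role, and gives each name a value in the range of $V$. The names $\mathsf a$ and $\mathsf d$ must denote $a(V)$ and $d(V)$.

Given an annotation, a *run* of a test $t$ is a world $x$ in which $C$ and $E$ both equal the sign of $t$, and each ordinary variable $V$ has a value permitted by one of its options for $t$. A name permits the value it denotes at $V$, *free* permits the value $f_V(x)$, and *any* permits every value. The *natural values* of $V$ under $t$ are

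$$\mathit{Nat}_t(V)=\{f_V(x): x\text{ is a run of }t\}.$$

Conditions are evaluated at $V$ using these sets and the values of the names at $V$. The atom $\mathit{exo}$ says that $V$ is exogenous.

**Definition 2 (Actual causation given a pattern).** An annotation is a *witness* if:

- every ordinary variable satisfies the condition of its role;
- $f_C(x)=1$ for every run $x$ of a test that checks $C$;
- $f_E(x)=x(C)$ for every run $x$ of a test that checks $E$.

A pattern *holds* in a context if it has a witness there. A *local definition* is a finite disjunction of patterns.

Conditions can be very demanding about ordinary variables, but a check of $E$ only ever asks for evidence that the effect goes along with the cause. Theorem 4 will show that this restriction is needed.

The conjunction of two patterns is again a pattern. We take the disjoint unions of their tests and of their names other than $\mathsf a,\mathsf d$, and we use pairs of roles with conjoined conditions.

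In the instances below, $\mathit{nec}$ is a test of sign $0$ and $\mathit{suf}$ is a test of sign $1$. Both check $E$. Conditions that are not mentioned are true. The simplest instance is **Dependence**, which has only the test $\mathit{nec}$, and one role with the option *free*.

### 3.2 Halpern and Pearl Definitions

These definitions split the variables into sets $W$ and $Z$, and require that $E$ fails when $C$ is set to $0$ and $W$ is set to some $\mathsf w$.

- **Modified** (Halpern 2015) requires $\mathsf w$ to be the actual setting.
- **Original** (Halpern and Pearl 2001) requires instead that $E$ holds when $C$ is set to $1$, $W$ is set to $\mathsf w$, and any part of $Z$ is restored to its actual values.
- **Updated** (Halpern and Pearl 2005) requires the same even when only part of $W$ is set.

Their options can be read off directly.

| | $\mathit{nec}$ at $W$ | $\mathit{nec}$ at $Z$ | $\mathit{suf}$ at $W$ | $\mathit{suf}$ at $Z$ |
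|---|---|---|---|---|
| Modified | $\mathsf a$ | free | no such test | no such test |
| Original | $\mathsf w$ | free | $\mathsf w$ | $\mathsf a$, free |
| Updated | $\mathsf w$ | free | $\mathsf w$, free | $\mathsf a$, free |

### 3.3 Hall 2007 and 2004 Definitions

Hall (2007) considers *reductions* of the actual situation. A reduction arises by returning some exogenous variables to their defaults, provided that every variable ends up with its actual or its default value. According to **Hall07**, $C$ causes $E$ if there is a reduction in which both still occur and $E$ depends on $C$.

The pattern has the tests $\mathit{nec}$ and $\mathit{suf}$, where $\mathit{suf}$ also checks $C$. The role *off* has the option $\mathsf d$ in both tests and the condition $\mathit{exo}$. The role *on* has the option *free* in both tests and the condition $\mathit{Nat}_{\mathit{suf}}\subseteq\{\mathsf a,\mathsf d\}$.

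For **Production** (Hall 2004) we use the version that Beckers and Vennekens state for neuron diagrams: there is a directed path of firing neurons from $C$ to $E$. Its pattern has the same tests, roles and options as that of Hall07. However, no test checks $C$, the role *off* has no condition, and the role *on* has the condition $\mathsf a\ne\mathsf d$.

### 3.4 Beckers 2021 Definition

Let $W$ and $N$ be disjoint sets of ordinary variables. Consider the interventions that set $C$ to $c$, hold $W$ at its actual values, and give arbitrary values to all ordinary variables outside $W\cup N$. We say that $C=c$ *secures $E$ along $N$* if all of them result in $E=1$ and in one and the same setting of $N$. According to **Beckers21**, the definition favoured by Beckers (2021), $C$ causes $E$ if for some $W$ and $N$, $C=1$ secures $E$ along $N$ while $C=0$ secures $E$ along no subset of $N$.

Despite its alternating quantifiers, this too is a pattern. It uses a third test $\mathit{aux}$, of sign $0$ and without checks.

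| Role | $\mathit{suf}$ | $\mathit{aux}$ | $\mathit{nec}$ | Condition |
|---|---|---|---|---|
| held | $\mathsf a$ | $\mathsf a$ | $\mathsf a$ | |
| settled | $\mathsf a$ | $\mathsf w$ | $\mathsf w$ | $\mathit{Nat}_{\mathit{suf}}\subseteq\{\mathsf a\}\wedge \mathit{Nat}_{\mathit{aux}}\subseteq\{\mathsf w\}$ |
| unsettled | $\mathsf a$ | any | $\mathsf w$ | $\mathit{Nat}_{\mathit{suf}}\subseteq\{\mathsf a\}\wedge \mathsf v\in \mathit{Nat}_{\mathit{aux}}\wedge \mathit{Nat}_{\mathit{aux}}\not\subseteq\{\mathsf v\}$ |
| outside | any | any | $\mathsf w$ | |

**Proposition 1.** *The pattern for Beckers21 agrees with that definition on all contexts. The pattern for Production agrees with Production on neuron diagrams.*

## 4 Comparison

### 4.1 Structural Models

To show that a pattern $\Pi$ implies a pattern $\Pi'$, we must turn witnesses for $\Pi$ into witnesses for $\Pi'$. In principle this might require inspecting the whole model. We will show that it can always be done one variable at a time, without looking ahead.

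We first add to $\Pi$ a test $\mathit{act}$ of sign $1$ that checks both $C$ and $E$. In every role its only option is $\mathsf a$, and we conjoin $\mathit{Nat}_{\mathit{act}}\subseteq\{\mathsf a\}$ to the condition. Its only run is the actual world, so the meaning of $\Pi$ does not change. We take the tests of $\Pi$ and $\Pi'$ to be disjoint.

**Definition 3 (The game $G_q(\Pi,\Pi')$).** A *position* consists of a *phase* in $\{0,1,2\}$ and a finite set $P$ of *histories*. Each history $p$ has a *type* $\tau(p)$, which is a set of tests of the two patterns. Initially the phase is $0$ and there is one history, whose type contains all tests. In each round, Spoiler does one of two things.

*He introduces a variable.* He chooses a finite range $R$ with $2\le|R|\le q$, a truth value for $\mathit{exo}$, and a function $f:P\to R$, which must be constant if $\mathit{exo}$ is true. This determines the sets $\mathit{Nat}_t=\{f(p):t\in\tau(p)\}$. He also chooses a role of $\Pi$ and values in $R$ for the names of $\Pi$, such that the condition of the role holds.

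Defender replies with a role of $\Pi'$ and values in $R$ for the names of $\Pi'$. She must agree with Spoiler on $\mathsf a$ and $\mathsf d$, and the condition of her role must hold. If she has no reply, Spoiler wins. Otherwise the new set of histories is $P\times R$. The type of $(p,r)$ consists of those $t\in\tau(p)$ that have an option permitting $r$, where *free* permits $f(p)$.

*He makes a call.* He may call $C$ in phase $0$, and $E$ in phase $1$. A history is *certified* if its type contains a test of $\Pi$ that checks the called variable. Spoiler wins if the type of some uncertified history contains a test of $\Pi'$ that checks this variable. Otherwise the phase increases by one, and the new set of histories is $P\times\{0,1\}$. The type of $(p,s)$ consists of those $t\in\tau(p)$ that have sign $s$.

We say that *Spoiler wins the game* if he can force a win in finitely many rounds.

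**Theorem 1.** *A pattern $\Pi$ implies a disjunction of patterns $\Pi_1\vee\dots\vee\Pi_m$ on $\mathcal K_q$ iff there is a $j$ such that Spoiler does not win $G_q(\Pi,\Pi_j)$.*

In particular, a pattern implies a disjunction only if it implies one of the disjuncts. So none of the patterns of Section 3 can be split into two strictly narrower local concepts of causation. We also obtain a precise sense in which few examples suffice.

**Corollary 1.** *For every pattern $\Pi$ and every finite list of local definitions, there is a context in $\mathcal K_q$ in which $\Pi$ holds, and in which a definition on the list holds only if $\Pi$ implies it on all of $\mathcal K_q$.*

The game has infinitely many positions, and for $q=\infty$ Spoiler has infinitely many moves. Nevertheless its winner can be computed, which gives our main result. Call a pattern *non-branching* if each of its sets of options is a singleton other than $\{\text{any}\}$. Dependence, Modified, Hall07 and Production are of this kind.

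**Theorem 2.**

(a) *There is an algorithm that, given $q\in\{2,3,\dots,\infty\}$ and a Boolean combination of local definitions, decides whether it holds in every context in $\mathcal K_q$. If it does not, the algorithm returns a counterexample.*

(b) *Implication between two non-branching patterns can be decided in polynomial space. If it fails and the patterns have $k$ tests in total, then there is a counterexample in which every ordinary variable has at most $k+2$ parents.*

### 4.2 Six Definitions

The following implications are known or immediate (Halpern 2015; Beckers 2021):

$$\text{Dependence}\Rightarrow\text{Modified}\Rightarrow\text{Updated}\Rightarrow\text{Original},$$
$$\text{Modified}\Rightarrow\text{Beckers21},\qquad \text{Dependence}\Rightarrow\text{Hall07}.$$

There might also be subtler relations. For instance, Hall07 and Original might together imply either Updated or Beckers21. By Theorem 1, one example per definition is enough to exclude all such possibilities.

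Let $A$, $B$ and $C$ be exogenous with value $1$, let all defaults be $0$, and put

$$H=B\wedge\neg C,\qquad L=\neg C,\qquad U=A\vee C,\qquad X=B,\qquad Y=B\vee\neg C.$$

Each example consists of $E$ and its ancestors.

| Equation for $E$ | Rejected by | Accepted by |
|---|---|---|
| $C\vee H$ | Dependence | Modified, Hall07 |
| $C\vee L$ | Hall07 | Modified |
| $B\vee C$ | Modified | Updated, Beckers21, Hall07 |
| $B\vee(C\wedge\neg X)$ | Beckers21 | Updated, Hall07 |
| $B\vee\neg Y\vee(C\wedge X)$ | Updated | Original, Beckers21, Hall07 |
| $(B\vee\neg Y)\wedge(\neg A\vee U)$ | Original | Beckers21, Hall07 |

**Theorem 3.** *For every $q$, a combination of verdicts of these six definitions occurs in $\mathcal K_q$ iff it respects the implications displayed above. Exactly $15$ of the $64$ combinations occur.*

### 4.3 Neuron Diagrams

The counterexamples behind Theorem 1 use an equation for $E$ that cannot in general be implemented by a single neuron. One might hope to avoid this with a better construction. One might also hope to let a test *counter-check* $E$, meaning that $f_E(x)\ne x(C)$ on all its runs. Either change destroys decidability.

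**Theorem 4.**

(a) *It is undecidable whether a given local definition is equivalent to Dependence on all neuron diagrams.*

(b) *If counter-checks are allowed, then for each $q$ it is undecidable whether a given definition is equivalent to Dependence on $\mathcal K_q$.*

*Both statements hold already for disjunctions of non-branching patterns.*

Hence no computable function of two local definitions bounds the size of the smallest neuron diagram on which they disagree. For neuron diagrams, this confirms the doubts of Glymour et al. in a strong form.

## 5 Conclusion

For a class of definitions that includes several of the most influential ones, comparison over structural models can be handed to an algorithm. Every valid implication has a proof that translates witnesses variable by variable, and every invalid one yields an explicit example. Over neuron diagrams no such algorithm exists.

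Our results concern single binary causes and effects in deterministic models. We have not covered definitions that minimize over conjunctive causes or take transitive closures. Nor have we covered those that consult the order of events in a story, as the BV12 definition of Beckers and Vennekens does. Finally, for branching patterns we prove termination but no useful bound on the running time.

## 6 Appendices

### Proof of Proposition 1

We start with Beckers21. Variables after $E$ can be dropped from $W$ and $N$, and can be given the role *outside*, so we may ignore them. Then $C=c$ secures $E$ along $N$ with a given setting iff the following holds: on every world that agrees with $c$, with the actual values of $W$, and with that setting, the equations of $N$ return the setting and $f_E$ returns $1$.

Let $W$ consist of the held variables, and $N$ of the settled and unsettled ones. For $c=1$ the setting of $N$ must be the actual one. So the requirements on $\mathit{suf}$ say exactly that $C=1$ secures $E$ along $N$.

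Given $W$ and $N$, the conditions on $\mathit{aux}$ determine the roles in $N$ one after another. A variable is settled iff $\mathit{Nat}_{\mathit{aux}}$ is a singleton, and $\mathsf w$ then denotes its element. If $f_E=1$ on all runs of $\mathit{aux}$, then $C=0$ secures $E$ along the settled variables. Conversely, suppose $C=0$ secures $E$ along some $N'\subseteq N$. By induction along the order, each variable of $N'$ is settled and $\mathsf w$ denotes its secured value. Hence $f_E=1$ on all runs of $\mathit{aux}$.

Finally, as we vary $\mathsf w$ at the unsettled and outside variables, the unique run of $\mathit{nec}$ ranges over exactly the runs of $\mathit{aux}$. So the check of $\mathit{nec}$ can be met iff $C=0$ secures $E$ along no subset of $N$.

Now consider Production. Given a path of firing neurons, give its interior the role *on* and all other ordinary variables the role *off*. The inhibitors of firing neurons are then off, so the whole path follows the value of $C$, and we have a witness.

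Conversely, given a witness, compare the runs of $\mathit{suf}$ and $\mathit{nec}$. The inhibitors of an actually firing neuron are off in both. If the equation of such a neuron takes different values on the two runs, then so does one of its stimulators. That stimulator is $C$ or has the role *on*, so it actually fires. Tracing back from $E$ gives the required path. ∎

### Proof of Theorem 1

Call a set of variables *closed* if the equation of each of its ordinary members depends only on variables in the set. Given an annotation, a *run of $t$ on* a closed set is an assignment to that set which meets the requirements for a run at each of its variables.

**Lemma 1.** *The runs of $t$ on a closed set are exactly the restrictions of the runs of $t$.*

*Proof.* Restrictions clearly meet the requirements. Conversely, assign the missing variables in order. Give $C$ and $E$ the sign of $t$, and give each ordinary variable a permitted value, which exists because sets of options are nonempty. The requirements inside the closed set are not affected. ∎

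Let $\mathit{Win}_n$ be the set of positions from which Spoiler can force a win within $n$ rounds, so that $\mathit{Win}_0=\emptyset$. Defender has finitely many replies to each move. Therefore Spoiler can force a win from a position iff it lies in some $\mathit{Win}_n$.

**Right to left.** Suppose Spoiler does not win $G_q(\Pi,\Pi_j)$. Then Defender can stay outside $\bigcup_n\mathit{Win}_n$ forever. Take a context in $\mathcal K_q$ with a witness for $\Pi$. Let Spoiler go through its variables in order. He introduces each ordinary variable with its own range, exogeneity, equation and annotation, and he calls $C$ and $E$ when he reaches them.

By induction, the histories are the assignments to the variables treated so far, and $t\in\tau(p)$ iff $p$ is a run of $t$ on these variables. By Lemma 1, the sets $\mathit{Nat}_t$ in the game are those of the context. So Spoiler's moves are legal, and Defender's replies form an annotation that satisfies the conditions of $\Pi_j$.

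Let $x$ be a run of a test of $\Pi_j$ that checks $E$. The call of $E$ did not win, so the part of $x$ before $E$ is certified. It therefore extends to a run $y$ of a test of $\Pi$ that checks $E$. Hence $f_E(x)=f_E(y)=y(C)=x(C)$. The same argument gives $f_C(x)=1$ for the tests that check $C$. Thus $\Pi_j$ holds.

**Left to right.** Suppose Spoiler wins every $G_q(\Pi,\Pi_j)$. For each $j$, unfold a winning strategy into a finite tree. A node at which he introduces a variable has one child for each reply. A node at which he makes a call has no child if the call wins, and one child otherwise. We build one context that contains all nodes of all these trees.

*The variables.* Each node $\eta$ at which Spoiler introduces a variable contributes an ordinary variable $V_\eta$. All calls of $C$ stand for the single variable $C$, and all calls of $E$ for the single variable $E$. Let $\mathit{Path}(\eta)$ be the set of variables for the nodes strictly above $\eta$. The histories at $\eta$ are then exactly the assignments to $\mathit{Path}(\eta)$. We order the variables as follows: those of phase $0$, then $C$, those of phase $1$, then $E$, and those of phase $2$. Within a phase we order them by depth, breaking ties arbitrarily.

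*The equations.* The variable $V_\eta$ takes its range, exogeneity and equation from Spoiler's move at $\eta$, where the equation is read as a function of $\mathit{Path}(\eta)$. Its default is the value he gave to $\mathsf d$. Every $\mathit{Path}(\eta)$ is therefore closed. The variables $C$ and $E$ are not exogenous, and their equations are:

- $f_C(x)=1$ iff the restriction of $x$ to $\mathit{Path}(\eta)$ is certified at every node $\eta$ that calls $C$;
- $f_E(x)=x(C)$ iff the restriction of $x$ to $\mathit{Path}(\eta)$ is certified at every node $\eta$ that calls $E$.

*The actual world.* Consider the world that gives $C$ and $E$ the value $1$, and gives each $V_\eta$ the value Spoiler chose for $\mathsf a$. At every node, its restriction has $\mathit{act}$ in its type. It is thus certified at all calls, and the condition $\mathit{Nat}_{\mathit{act}}\subseteq\{\mathsf a\}$ shows that it satisfies all ordinary equations. So it is the actual world, and we have a context in $\mathcal K_q$.

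*$\Pi$ holds.* Annotate each $V_\eta$ as Spoiler did. By induction on depth, a test of $\Pi$ lies in the type of a history at $\eta$ iff that history is a run of the test on $\mathit{Path}(\eta)$. By Lemma 1, the conditions of $\Pi$ hold in the context because they held in the game. Moreover, every run of a test of $\Pi$ that checks $C$ or $E$ is certified at all calls of that variable. So all checks are met.

*No $\Pi_j$ holds.* Suppose $\Pi_j$ has a witness. We descend the $j$-th tree while maintaining the following invariant, which is true at the root: a test of $\Pi_j$ lies in the type of a history at the current node $\eta$ iff that history is a run of the test on $\mathit{Path}(\eta)$, for this witness.

If $\eta$ introduces a variable, the invariant and Lemma 1 show that the witness's annotation of $V_\eta$ is a legal reply. We move to the child for that reply.

If $\eta$ makes a call, consider a history whose type contains a test of $\Pi_j$ that checks the called variable. It extends to a run of that test, and this run passes the check. By the definition of $f_C$ or $f_E$, the history is certified. So the call does not win, and we move to the child.

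Both steps preserve the invariant. The descent therefore never ends, which is impossible in a finite tree. ∎

For Corollary 1, apply the theorem to all patterns that occur as disjuncts of those listed definitions that $\Pi$ does not imply.

### Proof of Theorem 2

We first show how to solve one game $G_q(\Pi,\Pi')$. We identify positions that have the same phase and the same number of histories of each type. We write $\mathcal X\preceq\mathcal Y$ if the two positions have the same phase, the same types occur in both, and each type occurs at least as often in $\mathcal Y$.

**Lemma 2.** *If $\mathcal X\preceq\mathcal Y$ and $\mathcal X\in\mathit{Win}_n$, then $\mathcal Y\in\mathit{Win}_n$. Spoiler can start in $\mathcal Y$ with the same call, or the same range, as in $\mathcal X$.*

*Proof.* We use induction on $n$. There is a type-preserving surjection $\pi$ from the histories of $\mathcal Y$ onto those of $\mathcal X$. If Spoiler introduces a variable with function $f$ in $\mathcal X$, he uses $f\circ\pi$ in $\mathcal Y$ and keeps his other choices. The sets $\mathit{Nat}_t$ are unchanged, and hence so are the replies. For each reply, $(p,r)\mapsto(\pi(p),r)$ is a type-preserving surjection between the resulting positions. Calls are handled in the same way, since whether a call wins depends only on which types occur. ∎

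For $\theta\ge1$, let $\mathcal X|\theta$ be the position that keeps $\theta$ histories of each type of $\mathcal X$, or all of them if there are fewer. Then $\mathcal X|\theta\preceq\mathcal X$. Let $K$ be the number of possible types, and let $\ell$ and $\ell'$ be the numbers of names of $\Pi$ and $\Pi'$. Define

$$\theta_0=1,\qquad \rho_n=\ell+(\theta_n+\ell'+1)(\theta_n+1)^K,\qquad \theta_{n+1}=\theta_n\rho_n .$$

**Lemma 3.** *For every $n$:*

(i) *$\mathcal X\in\mathit{Win}_n$ iff $\mathcal X|\theta_n\in\mathit{Win}_n$;*

(ii) *from any $\mathcal X\in\mathit{Win}_{n+1}$, Spoiler can win within $n+1$ rounds by starting with a call or with a range of size at most $\rho_n$.*

*Proof.* Statement (i) is trivial for $n=0$, and its right-to-left direction always follows from Lemma 2. We assume (i) for $n$, and prove (ii) for $n$ together with (i) for $n+1$. Write $\theta=\theta_n$, and let $\mathcal X\in\mathit{Win}_{n+1}$ have the set of histories $P$.

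Suppose Spoiler starts with a call. If it wins at once, it also does so in $\mathcal X|\theta_{n+1}$. Otherwise, each count in the next position is a nonnegative integer combination of the counts in $\mathcal X$. So the call leads from $\mathcal X$ and from $\mathcal X|\theta_{n+1}$ to positions with the same truncation at $\theta$, and (i) for $n$ applies.

Now suppose he introduces a variable with range $R$ and function $f$. The *profile* of $r\in R$ lists, for each type, the number of histories of that type which $f$ maps to $r$, capped at $\theta$. Put $\kappa=\theta+\ell'+1$. We shrink the move as follows.

- $R^\circ$ contains the values that Spoiler named. For each profile it also contains $\kappa$ of the remaining values with that profile, or all of them if there are fewer.
- $P^\circ$ contains, for each $r\in R^\circ$ and each type, $\theta$ of the histories of that type that $f$ maps to $r$, or all of them if there are fewer.

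Then $2\le|R^\circ|\le\min(q,\rho_n)$. The same types occur in $P^\circ$ as in $P$, each at most $\theta_{n+1}$ times. So the position $\mathcal X^\circ$ with histories $P^\circ$ satisfies $\mathcal X^\circ\preceq\mathcal X|\theta_{n+1}\preceq\mathcal X$. By Lemma 2, it suffices to show that the shrunken move wins from $\mathcal X^\circ$ within $n+1$ rounds.

The shrunken move has the natural values $\mathit{Nat}_t\cap R^\circ$. If $\mathit{Nat}_t\not\subseteq R^\circ$, then $\mathit{Nat}_t\cap R^\circ$ contains $\kappa>\ell'$ values that Spoiler did not name. In that case every atom $\mathit{Nat}_t\subseteq J$, of either pattern, is false for both moves. It follows that all atoms have the same truth value for both moves, as long as the names denote values in $R^\circ$. So the shrunken move is legal, and every reply to it is also a reply to the original move.

Fix such a reply. It leads to positions $\mathcal Y^\circ$ and $\mathcal Y$ with histories $P^\circ\times R^\circ\subseteq P\times R$, and $\mathcal Y\in\mathit{Win}_n$. The type of $(p,r)$ depends only on $\tau(p)$, on which names denote $r$, and on whether $r=f(p)$. Call a value *unnamed* if neither player named it. A value outside $R^\circ$ is unnamed, and shares its profile with at least $\theta+1$ unnamed values in $R^\circ$.

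We claim that each $(p,r)\notin P^\circ\times R^\circ$ shares its type with at least $\theta$ pairs in $P^\circ\times R^\circ$. There are four cases.

1. *$r\notin R^\circ$ and $r=f(p)$.* Take $\theta$ unnamed values $r'\in R^\circ$ with the profile of $r$. Pair each with a $p'\in P^\circ$ of type $\tau(p)$ such that $f(p')=r'$.
2. *$r\notin R^\circ$ and $r\ne f(p)$.* Take one $p'\in P^\circ$ of type $\tau(p)$. Pair it with $\theta$ unnamed values in $R^\circ$ other than $f(p')$.
3. *$r\in R^\circ$ and $f(p)\in R^\circ$.* Since $p\notin P^\circ$, there are $\theta$ histories in $P^\circ$ with the type and the $f$-value of $p$. Pair them with $r$.
4. *$r\in R^\circ$ and $f(p)\notin R^\circ$.* Take $\theta$ values in $R^\circ\setminus\{r\}$ with the profile of $f(p)$. For each, take a history in $P^\circ$ of type $\tau(p)$ that is mapped to it, and pair that history with $r$.

Hence $\mathcal Y^\circ|\theta=\mathcal Y|\theta$, and $\mathcal Y^\circ\in\mathit{Win}_n$ by (i) for $n$. ∎

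**Part (a).** By Lemma 3(ii), membership in $\mathit{Win}_n$ is decidable by recursion on $n$: up to renaming values, only finitely many moves and replies need to be examined. The recursion also yields a winning strategy when there is one. By Lemma 3(i) we can decide whether $\mathit{Win}_n=\mathit{Win}_{n+1}$, by inspecting the finitely many positions in which no type occurs more than $\theta_{n+1}$ times.

Such an $n$ exists. Otherwise, choose $\mathcal X_n\in\mathit{Win}_{n+1}\setminus\mathit{Win}_n$ for every $n$. Infinitely many of these positions have the same phase and the same set of occurring types. By Dickson's lemma (Dickson 1913), every infinite sequence in $\mathbb N^K$ has a term that is componentwise at most some later term. Thus $\mathcal X_i\preceq\mathcal X_j$ for some $i<j$. Lemma 2 gives $\mathcal X_j\in\mathit{Win}_{i+1}\subseteq\mathit{Win}_j$, a contradiction.

Once $\mathit{Win}_n=\mathit{Win}_{n+1}$, the sequence is constant. So we solve the game by finding such an $n$ and testing the initial position.

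Finally, write the given Boolean combination in conjunctive normal form over its patterns. Each clause says that a conjunction of patterns implies a disjunction of patterns. The conjunction is itself a pattern; if it is empty, we use the pattern with no tests and one unconditional role. Theorem 1 reduces the clause to finitely many games. If Spoiler wins all of them, its proof turns his strategies into a counterexample.

**Part (b).** Including $\mathit{act}$, there are $k+1$ tests. In every reachable position, each lies in the type of exactly one history. Histories of empty type have no influence on the game. So a position amounts to a phase and a partition of the tests, and a round can only refine this partition.

If Spoiler always plays for the quickest win, no such position is repeated. There are at most $k$ proper refinements and two changes of phase, so he wins within $k+3$ rounds. In the context built for Theorem 1, each $\mathit{Path}(\eta)$ then has at most $k+2$ elements.

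Spoiler may also discard values that he did not name and that are not the $f$-value of a history of nonempty type, as long as two values remain. Every reply to the smaller move is a reply to the original one, and gives the same partition. So ranges of size at most $k+1+\ell$ suffice. The game thus has polynomially many rounds with moves of polynomial size, and depth-first search solves it in polynomial space. ∎

### Proof of Theorem 3

We first check the implications. Dependence implies Modified, with $W=\emptyset$, and implies Hall07, with the actual situation as the reduction. Updated implies Original because the latter has fewer runs to check. Given a witness $W$ for Modified, put $\mathsf w=\mathsf a$. The only run of $\mathit{suf}$ is then the actual world, so Updated holds.

For Beckers21, keep $W$ and let $N$ consist of all other ordinary variables. Clearly $C=1$ secures $E$ along $N$. For $N'\subseteq N$, set the variables in $N\setminus N'$ to the values they take in the run of $\mathit{nec}$. With $C=0$ this gives $E=0$, so $C=0$ does not secure $E$ along $N'$.

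Next we check the table. Hall07 accepts every example except the second, by turning $B$ off. The other entries are verified row by row.

1. Setting $C=0$ gives $H=1$, so Dependence fails. Modified holds with $W=\{H\}$.
2. There is no ordinary exogenous variable and $E$ does not depend on $C$, so Hall07 fails. Modified holds with $W=\{L\}$.
3. Modified cannot change $B$, so it fails. Updated holds by setting $B=0$, and Beckers21 holds with $W=N=\emptyset$.
4. Updated holds by setting $B=X=0$. For Beckers21, if $B\in W\cup N$ then $C=0$ secures $E$ along $N\cap\{B\}$. Otherwise $B$ is set arbitrarily, so $X\notin N$. The setting $B=0$, $X=1$ then shows that $C=1$ does not secure $E$.
5. Original holds by setting $(B,X,Y)=(0,1,1)$, and Beckers21 holds with $W=\{X\}$ and $N=\emptyset$. In a witness for Updated, the run of $\mathit{nec}$ has $B=0$ and $Y=1$. So $B\in W$ with value $0$. Moreover $\mathit{suf}$ permits $Y=1$, either through $\mathsf w$ or as the actual value. Leaving $X$ free gives a run of $\mathit{suf}$ with $f_E=0$, a contradiction.
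6. Beckers21 holds with $W=\{B\}$ and $N=\{U\}$. In a witness for Original, the run of $\mathit{nec}$ has $(B,Y)=(0,1)$ or $(A,U)=(1,0)$. In the first case, $\mathit{suf}$ has a run with these values, as in row 5. In the second case $U\in W$ with value $0$, and again $\mathit{suf}$ has a run with these values. Either way $f_E=0$ on that run, a contradiction.

So for each definition $D$ we have an example in which $D$ fails, while every definition from which $D$ cannot be reached by the displayed implications holds.

Let $\mathcal A$ be a set of definitions closed under these implications. For each $D\notin\mathcal A$, the example for $D$ shows that the conjunction of $\mathcal A$ does not imply $D$. By Corollary 1, there is a context in which exactly the definitions in $\mathcal A$ hold.

One closed set contains Dependence. Two contain Modified but not Dependence. There are $3\cdot2\cdot2=12$ that contain neither, giving $15$ in total. ∎

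### Proof of Theorem 4

Consider a deterministic Turing machine on a one-way tape. Cell $0$ holds an end marker and is never visited, the rest of the tape is initially blank, and the head starts in cell $1$. The head moves at every step until the machine halts, after which the configuration repeats. The halting problem for such machines is undecidable.

Let $c(i,j)$ be the content of cell $i$ at time $j$, including the state if the head is there. For a suitable finite function $\mathit{next}$,

$$c(i+1,j+1)=\mathit{next}\big(c(i,j),\,c(i+1,j),\,c(i+2,j)\big).$$

We code contents by distinct vectors in $\{0,1\}^m$, with $\mathit{blank}=(1,\dots,1)$, and extend $\mathit{next}$ arbitrarily to all vectors.

**Reading a computation from a context.** Let $x,y,z$ range over the worlds in which $C=E=1$. We define two further such worlds by giving their values at the ordinary variables:

$$(Fx)(V)=f_V(x),\qquad 
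\langle x,y\rangle(V)=\begin{cases}(Fx)(V)&\text{if }a(V)\ne d(V),\\ (Fy)(V)&\text{otherwise.}\end{cases}$$

Put $G=F^m$, and

$$\mathit{bit}(x,y)=f_E\big(F^2\langle x,y\rangle\big),\qquad \mathit{cell}(x,y)=\big(\mathit{bit}(F^rx,Fy)\big)_{0\le r<m}.$$

Call $z$ *initial* if $z(V)\ne a(V)$ for all ordinary $V$. A context is *correct* if the following hold for all $x,y$ and all initial $z$.

1. $\mathit{bit}(z,z)=1$, $\ \mathit{cell}(z,y)=c(0,0)$, and $\mathit{cell}(Gz,z)=c(1,0)$.
2. If $\mathit{bit}(x,z)=1$, then $\mathit{bit}(Gx,z)=1$, $\ \mathit{cell}(G^2x,z)=\mathit{blank}$, and
$$\mathit{cell}(Gx,Fy)=\mathit{next}\big(\mathit{cell}(x,y),\,\mathit{cell}(Gx,y),\,\mathit{cell}(G^2x,y)\big).$$

**Lemma 4.** *If some context is correct, then the machine halts. If the machine halts, then there is a correct neuron diagram in which $E$ depends on $C$, and $C$ is not a parent of $E$.*

*Proof.* Take a correct context. It has an initial $z$, because every range has at least two values. By induction, $\mathit{bit}(G^iz,z)=1$ for all $i$. Hence the array $\mathit{cell}(G^iz,F^jz)$ has the same boundary values and satisfies the same recurrence as $c(i,j)$, so the two are equal. By acyclicity, $F^jz=a$ for all large $j$. Two consecutive configurations therefore coincide, and the machine has halted.

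Conversely, suppose the machine halts. Choose $k$ larger than its running time plus one, and let $n=mk$. Then all cells from $k$ onwards are always blank, and the configuration is constant from time $n-1$ onwards. Define $g(u,0)=1$ iff $m$ divides $u$. For $0\le r<m$, let $g(mi+r,j+1)$ be bit $r$ of $c(i,j)$.

The diagram has the following neurons, where $0\le u,v\le n$.

- $C$ is exogenous and fires. $B_0$ is exogenous and does not fire.
- For $u\ge1$, $B_u$ is stimulated by $B_0,\dots,B_{u-1}$.
- $A_u$ is stimulated by $C$ and inhibited by $B_0,\dots,B_{u-1}$.
- $X_u$ is stimulated by $A_u$ and, if $u<n$, inhibited by $A_{u+1}$.
- $Y_v$ is inhibited by $B_v$. It is stimulated by $B_{v+1}$ if $v<n$, and by $C$ if $v=n$.
- $Z_u$ is stimulated by $X_u$ and inhibited by every $Y_v$ with $g(u,v)=0$.
- $E$ is stimulated by all $Z_u$.

Since $g(n,n)=1$, the neurons that actually fire are $C$, all $A_u$, $X_n$, $Y_n$, $Z_n$ and $E$. If $C$ is set to $0$, then no $A_u$, $X_u$ or $Z_u$ fires. So $E$ depends on $C$.

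Let $\lambda(x)$ be the least $u<n$ with $x(B_u)=1$, or $n$ if there is none. In $Fx$, the neuron $A_u$ fires iff $u\le\lambda(x)$, and $B_u$ fires iff $u>\lambda(x)$. In particular,

$$\lambda(Fx)=\min(\lambda(x)+1,\,n).$$

The world $\langle x,y\rangle$ takes its $A$-neurons from $Fx$ and its $B$-neurons from $Fy$. So in $F\langle x,y\rangle$ the only firing $X$-neuron is $X_{\lambda(x)}$, and the only firing $Y$-neuron is $Y_{\lambda(y)}$. It follows that

$$\mathit{bit}(x,y)=g(\lambda(x),\lambda(y)).$$

The initial world has $\lambda(z)=0$. Thus $\mathit{bit}(x,z)=1$ iff $\lambda(x)=mi$ for some $i$, and this property passes from $x$ to $Gx$. For such an $x$ and all $e,h\ge0$,

$$\mathit{cell}(G^ex,F^hy)=c(i+e,\ \lambda(y)+h).$$

The cap at $n$ is harmless here. In the first argument it yields the all-ones vector, which codes the blank cells from $k$ onwards. In the second argument it takes effect only after the configuration has become constant. Requirements 1 and 2 now follow from the properties of $c$. ∎

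**Expressing incorrectness.** Whether a triple $(x,y,z)$ meets the two requirements is a Boolean function of finitely many bits $f_E(e)$. Here each $e$ is a term built from $x,y,z$ by $F$ and $\langle\cdot,\cdot\rangle$.

For each assignment to these bits that violates the requirements, we form a pattern with a single role. It has a name for every subterm, where $Fe$ and $Fe'$ count as subterms of $\langle e,e'\rangle$. For each such name $e$ it has a test $t_e$ of sign $1$, whose only option is $e$. The condition of the role states that:

- $z\ne\mathsf a$;
- $\mathit{Nat}_{t_e}\subseteq\{Fe\}$, whenever $Fe$ is a name;
- each name $\langle e,e'\rangle$ equals $Fe$ if $\mathsf a\ne\mathsf d$, and equals $Fe'$ otherwise.

This forces $z$ to be initial and every name to denote its intended world. To demand $f_E(e)=1$ we let $t_e$ check $E$, and to demand $f_E(e)=0$ we let it counter-check $E$. The disjunction $\mathit{Error}$ of these non-branching patterns holds in exactly the incorrect contexts.

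**Part (b).** By Lemma 4, $\text{Dependence}\wedge\mathit{Error}$ is equivalent to Dependence on $\mathcal K_q$ iff the machine does not halt.

**Part (a).** We replace each counter-check by an additional test of sign $0$, which has the same option $e$ and checks $E$. This gives a local definition $\mathit{Error}'$. It agrees with $\mathit{Error}$ whenever $C$ is not a parent of $E$.

Let $\mathit{Direct}$ be the pattern with one role and one test, which has sign $1$, has the option $\mathsf d$, and checks $E$. Consider a neuron diagram in which Dependence holds. There $E$ is not exogenous, and $C$ does not inhibit $E$, because both fire. Hence $\mathit{Direct}$ holds iff $C$ is a parent of $E$. Now consider the local definition

$$\text{Dependence}\wedge(\mathit{Direct}\vee\mathit{Error}').$$

If the machine does not halt, every context is incorrect, so this definition agrees with Dependence on all neuron diagrams. If the machine halts, it fails in the diagram of Lemma 4, in which Dependence holds. The definition is computable from the machine, so equivalence to Dependence is undecidable. ∎
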